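# Size-Independent Linear Local Operators for Domain Decomposition: Sharp Exponents on Chains and Nearly Optimal Rates on Star-Shaped Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based domain decomposition fixes one local operator and reuses it on domains of every size. With the local Dirichlet solver in this role, the Schwarz iteration needs order $N^2$ steps on a domain $N$ subdomains wide. We study how far this can be improved, without a coarse space, by local operators that are linear in the iterate and independent of $N$ and of the iteration number.

On a chain of intervals, suppose that $\mu\ge2$ numbers cross each interface per step and that the two end subdomains may have their own rules. We prove that the optimal exponent of the spectral gap is $\mu/(\mu-1)$. An explicit scheme converges to the exact solution with gap at least $cN^{-\mu/(\mu-1)}$ for all uniformly elliptic coefficients with given bounds. No smaller exponent holds for all large $N$, even for a constant coefficient and any fixed relative accuracy better than $1/2$. Both bounds come from simultaneous Diophantine approximation.

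In the plane, we construct a multichannel local operator that reaches a prescribed accuracy, relative to the finite element solution, in $O(N\log N)$ iterations. This holds on uniformly star-shaped grid domains, for every microstructure of bounded contrast, and is optimal up to the logarithm.

## 1. Introduction

A surrogate model for a partial differential equation is most useful when it can be built once and applied to much larger problems. Wu, Kovachki and Liu [1] pursue this with their learning-based domain decomposition method (L-DDM). They train a neural operator on one square and use it on every subdomain of a parallel Schwarz iteration. Their approximation theorem provides an operator and an iteration number for a given decomposition, but does not bound that number. Their experiments take about 20 iterations on thin domains and about 100 on a $10\times10$ array. This agrees with the quadratic growth of the classical one-level method [2].

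Related learned methods also train the network to imitate a local solve. Huang et al. [3] bound the error in terms of the contraction factor of the classical iteration. Secchi et al. [4] tile large domains with one learned solver. Gong et al. [5] place learned solvers inside Krylov methods, with and without a coarse level. A local rule can also be chosen for speed, as in work on learned linear iterations [6] and learned interface conditions [7]. It is therefore natural to ask how fast a single rule can be on all domain sizes at once.

The classical accelerations do not answer this question. Optimal overrelaxation and Chebyshev iteration use parameters that depend on the domain size or the iteration number [8]. Optimal interface conditions depend on the rest of the domain [9]. Hyperbolic relaxation uses a damped wave equation, and its best bulk damping depends on the domain size [10, 11].

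The closest results we know for size-independent rules come from distributed control. Olshevsky and Tsitsiklis [12] prove a quadratic lower bound for averaging on a line when each node stores a single number. Herman, Martinec and Veerman [13] obtain transients of length $O(N)$ in vehicle platoons by using two wave speeds, under assumptions that relate the chain to a ring. Their chain has a free end. With Dirichlet data at both ends, the iteration must produce a slope of size $1/N$ without being given $N$. We show that this requirement determines the best possible rate.

Our results concern local operators that are linear in the iterate and may carry auxiliary channels.

1. On a chain with $\mu$ numbers crossing each interface, the optimal exponent of the spectral gap is $\mu/(\mu-1)$ (Theorems 1 and 2). The exponents are thus $2,\ 3/2,\ 4/3,\dots$. The lower bound allows any finite amount of memory in each subdomain.
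2. On uniformly star-shaped planar grid domains with bounded contrast, one local operator reaches a prescribed accuracy in $O(N\log N)$ iterations (Theorem 3). Every local operator needs order $N$ iterations.

Several tools are borrowed. The transfer matrix treatment of block Toeplitz determinants is classical [14, 15]. Diophantine conditions are known to govern the decay of waves on networks of strings [16]. The planar construction uses Laplacian preconditioning as in [17]. It also uses the idea of Tcheugoué Tébou and Zuazua [18] that boundary damping and numerical viscosity together stabilize a discrete wave equation uniformly.

Section 2 formulates the problem and states the theorems. Section 3 describes the two local operators, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. Problem Formulation and Theory

### 2.1. Schwarz Iteration with a Fixed Local Operator

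We consider
$$-\nabla\cdot(a\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,$$
where $a$ is measurable and symmetric with $0<a_-\le a\le a_+$. The domain is a union of translates $\Omega_j$ of a fixed open set $\mathcal D$. Let $\{\phi_j\}$ be a partition of unity on $\Omega$ with $\phi_j=0$ outside $\Omega_j$. The L-DDM iteration is
$$U^{(n+1)}=\sum_j\phi_j\,\hat{\mathcal G}\big(a|_{\Omega_j},\,U^{(n)}|_{\bar\Omega_j}\big),\tag{1}$$
with the values on $\partial\Omega$ held fixed.

As in the abstract formulation of [1], the iterate may be vector valued. We take $\hat{\mathcal G}$ linear in its second argument, and we do not require it to approximate the local Dirichlet solver. Throughout, $c$ and $C$ denote positive constants independent of $N$.

### 2.2. Chains of Subdomains

Let $\Omega_j=(j-1-\delta_0,\,j+\delta_0)$ for $1\le j\le N$, where $0<\delta_0<1/2$, and use the same weights on every overlap. Let $x_j\in\mathbb R^m$ be the discretized output on $\Omega_j$. We allow the two end subdomains to have their own rules. For a constant coefficient, (1) then takes the form
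$$\begin{aligned}
x_1^+&=B_0x_1+B_1x_2+b\,g_L,\\
x_j^+&=A_{-1}x_{j-1}+A_0x_j+A_1x_{j+1},\qquad 1<j<N,\\
x_N^+&=B'_{-1}x_{N-1}+B_0'x_N+b'g_R.
\end{aligned}\tag{2}$$
The prediction at the midpoint of $\Omega_j$ is $o_j=h^\top x_j$. None of the matrices, nor $b,b',h$, depends on $N$. We write $S_N$ for the iteration matrix and $\rho_N$ for its spectral radius.

**Definition 1.** The *width* of (2) is $\operatorname{rank}A_{-1}+\operatorname{rank}A_1$. The scheme is *consistent* if there is $\epsilon<1/2$ such that, for all large $N$, we have $\rho_N<1$ and the fixed point for $(g_L,g_R)=(1,0)$ satisfies
$$|o_j-(1-j/N)|\le\epsilon,\qquad 1<j<N.$$

The width counts the numbers that cross an interface in one step, in both directions together. An operator that reads one value at each endpoint has width at most two. Consistency only asks the scheme to do better than the constant guess $1/2$.

**Theorem 1.** *Let (2) be consistent and have width at most $\mu$, where $\mu\ge2$. Then for every $\gamma<\mu/(\mu-1)$,*
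$$1-\rho_N<N^{-\gamma}\qquad\text{for infinitely many }N.$$

**Theorem 2.** *Let $\mu\ge2$ and $0<a_-\le a_+$. There is a linear scheme, independent of $N$ and with separate end rules, in which $\mu$ numbers cross each interface and each subdomain uses only its own part of $a$. For every $N\ge2$ and every measurable $a$ with $a_-\le a\le a_+$, its fixed point gives the exact solution, and*
$$\rho_N\le1-cN^{-\mu/(\mu-1)},\qquad c=c(\mu,a_-,a_+)>0.$$

The proofs are given in Appendices A and B. The mechanism is as follows. A scheme that beats diffusion sends waves along the chain, with at most $\mu-1$ rationally independent round-trip times. Producing the slope $1/N$ forces the returning waves to balance exactly at frequency zero. Dirichlet's approximation theorem then supplies a higher frequency at which they almost balance again, and that mode decays slowly. Badly approximable round-trip times postpone this recurrence as far as possible.

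Theorem 1 also applies to a $C^1$ nonlinear rule that fixes the zero state for zero data. Suppose that, for all large $N$, its Jacobian there has spectral radius below one. Suppose also that the nearby fixed points for small data $(g_L,0)$ have error at most $\epsilon|g_L|$, with $\epsilon<1/2$. By the implicit function theorem the linearized scheme is consistent, so the bound holds for the Jacobian.

### 2.3. Planar Domains

We fix the resolution of $\mathcal D$ and take the mesh size as the unit of length. Unit squares, called faces, are indexed by their centres in $\mathbb Z^2$. The domain $\Omega$ is the interior of the union of a nonempty finite set $\Lambda$ of closed faces. Each $\Omega_j$ is a square made of faces.

**Definition 2.** The domain is *$\kappa$-star-shaped of size $N$* if $\Lambda\subset[-N,N]^2$ and, for $e\in\{\pm e_1,\pm e_2\}$,
$$x\in\Lambda,\quad x+e\notin\Lambda\quad\Longrightarrow\quad x\cdot e\ge\kappa N.$$

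Rectangles and L-shaped domains of fixed proportions are examples, after a translation. For fixed $\kappa>0$, the size $N$ is comparable to the number of subdomains across the domain.

Cut each face along a fixed diagonal. Let $u_h$ be the piecewise linear finite element solution with nodal boundary values $g$.

**Theorem 3.** *Let $0<a_-\le a_+$ and $0<\epsilon<1/2$. There is a local operator, linear in the iterate and with $O\big((a_+/a_-)\log(1/\epsilon)\big)$ channels, with the following property. Let $\Omega$ be $\kappa$-star-shaped of size $N\ge2$, let $a_-\le a\le a_+$, and let $g$ be arbitrary. Start (1) from any $U^{(0)}$ with the boundary values specified in Section 3.2. Then the predicted channel $\hat u^{(n)}$ converges to a limit $\hat u$ that does not depend on the initial state, and*
$$\|\hat u^{(n)}-\hat u\|_\infty\le CN^Ce^{-cn/N}\|U^{(0)}\|_\infty,\qquad \|\nabla(\hat u-u_h)\|_{L^2}\le\epsilon\|\nabla u_h\|_{L^2}.$$
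*The operator is independent of $\Omega$, $\kappa$ and $N$, and is the same on all subdomains. The constant $c$ depends only on $\kappa$, and $C$ only on $\kappa$, $\epsilon$ and $a_+/a_-$.*

The proof is given in Appendix C. The resulting count $O(N\log N)$ is optimal up to the logarithm, even among nonlinear local operators. Indeed, one step of (1) moves information a distance at most $\operatorname{diam}\mathcal D$. Starting from zero in the interior, the predictions at the origin for $g=1$ and $g=-1$ agree as long as $n<\kappa N/\operatorname{diam}\mathcal D$.

## 3. Local Operators

### 3.1. Transport at Several Speeds

Put $r=\mu-1$. Let $p_0$ and $p_N$ be the endpoints of the chain, and let $p_j=j$ for $0<j<N$. Define the resistances
$$R_j=\int_{p_{j-1}}^{p_j}\frac{dx}{a(x)}\in[1/a_+,\,2/a_-].$$
For $1\le i\le r$, set
$$\tau_0=3a_+,\qquad\theta_i=2\tau_0\,2^{(i-1)/r},\qquad\tau_i=\theta_i-\tau_0,\qquad T=\sum_{i=1}^r\theta_i.$$
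The numbers $d_{ij}=\tau_iR_j$, $0\le i\le r$, lie in an interval $[3,C]$.

Subdomain $j$ stores flux estimates $y_j^1,\dots,y_j^r$ and an estimate $v_{j-1}$ of $u(p_{j-1})$. It updates them by
$$\begin{aligned}
(y_j^i)^+&=y_j^i+\frac{y_{j-1}^i-y_j^i}{d_{ij}},\\
v_{j-1}^+&=v_{j-1}+\frac1{d_{0j}}\Big(v_j-v_{j-1}-\frac{R_j}{T}\sum_{i=1}^r(\tau_iy_j^i+\tau_0y_{j-1}^i)\Big).
\end{aligned}\tag{3}$$
The last subdomain uses $v_N=g_R$. The first stores one more number $q$ and uses
$$y_0^i=y_0:=q+\frac{2T}r(v_0-g_L),\qquad q^+=q+\frac Tr(v_0-g_L).\tag{4}$$
The prediction on $\Omega_j$ is $v_{j-1}+y_j^1\int_{p_{j-1}}^x a^{-1}$.

At each interface, $r$ numbers move to the right and one moves to the left. To write the scheme as (1), store $y_j^i$ at the point $j-\delta_0$ and $v_{j-1}$ at the point $j-1+\delta_0$. At both points $\phi_j=1$.

### 3.2. Waves for the Conjugate Function

In the plane, we attach channels to *sites*: vertices, edge midpoints and face centres. Edges point right or up. We use the following operators, with $\ell^2$ inner products.

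- $d$ takes differences of a vertex function along edges.
- $\operatorname{curl}$ takes the circulation of an edge function around each face.
- $\operatorname{curl}_0$ is the same circulation with boundary edges omitted.
- $L=\operatorname{curl}_0\operatorname{curl}_0^*$ is the graph Laplacian of $\Lambda$.
- $\beta(x)$ is the number of neighbours of the face $x$ that lie outside $\Lambda$.

Thus $L+\beta$ is the five-point Laplacian with zero padding.

For an edge function $E$ and a triangle $\triangle$, let $E_\triangle\in\mathbb R^2$ list its values on the horizontal and vertical legs. Define $W$ by
$$\langle WE,E'\rangle=\sum_\triangle\int_\triangle aE_\triangle\cdot E'_\triangle .$$
It couples only edges of a common face, and $\langle W\,du,d\varphi\rangle=\int a\nabla u\cdot\nabla\varphi$ for finite element functions.

Let $\nu=1/16$, and choose the least $K\ge2$ with $(1-a_-/a_+)^{K-1}\le\epsilon$. Stage $k\le K$ has edge channels $E^k,F^k$ and face channels $\psi^k,v^k$. At interior sites, the iteration is
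$$\begin{aligned}
E^k(n+1)&=F^k(n)-\operatorname{curl}_0^*\psi^k(n),\\
\psi^k(n+2)&=\psi^k(n)+v^k(n),\\
v^k(n+2)&=v^k(n)-2\nu(L+\beta)v^k(n)+\nu\operatorname{curl}E^k(n+1),\\
F^1(n+1)&=0,\qquad F^{k+1}(n+1)=E^k(n)-a_+^{-1}WE^k(n),\\
\hat u^{(n+1)}(x)&=\hat u^{(n)}(x-e_1)+E^K(n)\big([x-e_1,x]\big).
\end{aligned}\tag{5}$$
On $\partial\Omega$ we hold $\hat u=g$ and $E^k=F^k=dg$, and all other channels are zero.

To obtain a one-step rule, each face keeps a copy of its previous $(\psi^k,v^k)$. Each interior edge keeps copies of the previous $v^k$ on its two faces. These copies vanish on boundary edges, which produces $L+\beta$ without a boundary indicator.

Every site now reads only data in the closed faces that contain it. If the site lies in $\Omega_j$, those faces lie in $\bar\Omega_j$. Let $\hat{\mathcal G}$ apply the rule at the sites inside $\mathcal D$ and leave $\partial\mathcal D$ unchanged. All subdomains with nonzero weight at a site return the same value, so (1) coincides with (5).

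The function $\psi^k$ obeys a wave equation with viscosity and an absorbing boundary. Its steady state solves a Neumann problem. This recovers the Dirichlet condition for $\hat u$ because the boundary is connected, so $dg$ determines $g$ up to one constant. The boundary of an interval is disconnected, and this device is unavailable there.

## 4. Concluding remarks

A fixed linear local operator can be asymptotically much faster than the exact local solver. On chains, the gain is decided by the number of values exchanged. With one value in each direction, neither training nor local memory can improve the exponent two. With more values, the optimal exponent is $\mu/(\mu-1)$. This suggests giving learned local operators auxiliary channels and training them through the iteration.

The results have several limits. Our operators are explicit rather than trained, and we have not optimized their constants. They read the previous iterate inside the subdomain, which (1) permits but the boundary processor of [1] does not. Theorem 1 concerns the spectral radius of the full iteration matrix. Theorem 3 concerns the predicted channel, and the auxiliary channels $\psi^k$ have constant modes that do not decay. The lower bound does not cover nonlinear rules that count iterations or measure the domain when the data vanish.

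Theorem 3 covers the square and L-shaped geometries of [1], but not the I-shaped one. We do not know whether its rate holds on all simply connected polygons, or whether the logarithm can be removed. We also do not know whether $\epsilon=0$ is possible with finitely many channels for variable coefficients.

## Appendix A. The Lower Bound on Chains

An *exponential polynomial* is a sequence $\sum_i\pi_i(N)\lambda_i^N$, with distinct $\lambda_i\ne0$ and nonzero polynomials $\pi_i$. A suitable polynomial in the shift $N\mapsto N+1$ turns it into a nonzero multiple of any chosen $\lambda_i^N$. Hence all $|\lambda_i|\le R$ if the sequence is $O(R^N)$, and all $|\lambda_i|<R$ if it is $o(R^N)$.

**Lemma 1.** *Let $\mathsf M_N$ have $N\times N$ blocks of size $m$. Suppose that block rows $2,\dots,N-1$ are tridiagonal with entries $(M_{-1},M_0,M_1)$. Suppose that the first and last block rows are fixed, and supported in the first $J$ and the last two block columns respectively. Let*
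$$\det(M_{-1}+M_0w+M_1w^2)=c_0w^e\prod_{i=1}^n(w-w_i),\qquad c_0,w_i\ne0.$$
*For $N\ge N_0(m,J)$, the sequence $\det\mathsf M_N$ satisfies the linear recurrence with characteristic roots $\pm c_0\prod_{i\in I}w_i$, where $|I|=e+n-m$. The sign is independent of $I$.*

*Proof.* First let $M_1$ be invertible. The middle rows define a $2m\times2m$ transfer matrix $\mathsf T$, whose eigenvalues are the roots of the displayed polynomial. Eliminating block columns $3,\dots,N$ with these rows gives
$$\det\mathsf M_N=\big((-1)^m\det M_1\big)^{N-2}\det\begin{pmatrix}X\\Y\mathsf T^{N-2}\end{pmatrix},$$
where $X,Y$ are fixed $m\times2m$ matrices. By the Laplace and Cauchy–Binet formulas, the last determinant is a linear function of $(\wedge^m\mathsf T)^{N-2}$.

Factor the polynomial as $\prod_{i=1}^{2m}(\alpha_iw+\beta_i)$. The Cayley–Hamilton theorem gives a recurrence with roots $\prod_{i\in I}\beta_i\prod_{i\notin I}\alpha_i$, $|I|=m$.

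For singular $M_1$, approximate it by invertible matrices. The factors can be chosen to converge along a subsequence, so the recurrence persists. Its nonzero roots are those stated. Its zero roots affect only boundedly many initial terms. ∎

From now on, (2) is consistent and has width at most $\mu$. Define
$$Q_N(s)=\det(I-e^{-s}S_N),\qquad\Delta(s,w)=\det\big(wI-e^{-s}(A_{-1}+A_0w+A_1w^2)\big).$$
Accuracy enters the proof only through the next lemma.

**Lemma 2.** *For large $N$, $Q_N(0)$ is an exponential polynomial. Its growth rate $R=\limsup|Q_N(0)|^{1/N}$ is positive, and $Q_N(0)/R^N$ is unbounded.*

*Proof.* If $\Delta(0,\cdot)$ vanished identically, the matrix polynomial defining it would have a nonzero polynomial null vector. Its coefficients, in reverse order, would form a finitely supported fixed vector of the interior equations. This contradicts $\rho_N<1$ for large $N$. Lemma 1 therefore applies, and $R>0$ because $Q_N(0)\ne0$ for large $N$.

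Write $\Delta(0,w)=(w-1)^k\Delta_1(w)$ with $\Delta_1(1)\ne0$. Let $\sigma$ be the shift $j\mapsto j+1$, and let $o$ be the prediction in Definition 1. Multiplying the interior equations by the adjugate matrix shows that $\Delta(0,\sigma)o=0$ for $2\le j\le N-C$.

Thus $f=\Delta_1(\sigma)o$ is a polynomial in $j$ of degree less than $k$ on that range. It is bounded uniformly in $N$. Lagrange interpolation at $k$ points spaced a distance comparable to $N$ apart gives
$$\big((\sigma-1)^lf\big)_2=O(1/N),\qquad1\le l<k.\tag{A.1}$$

Each quantity in (A.1) has the form $\mathbf h^\top(I-S_N)^{-1}\mathbf b$. Here $\mathbf b=(b,0,\dots,0)$, and $\mathbf h$ is fixed and supported in boundedly many initial blocks. It therefore equals $P_N/Q_N(0)$, where
$$P_N=\det(I-S_N+\mathbf b\mathbf h^\top)-\det(I-S_N)$$
is an exponential polynomial by Lemma 1.

Suppose that $Q_N(0)=O(R^N)$. Then each $P_N$ is $o(R^N)$, and hence $O(R_1^N)$ for some $R_1<R$. Along a sequence with $|Q_N(0)|^{1/N}\to R$, all quantities in (A.1) are exponentially small. Along this sequence, $f$ is constant in $j$ up to a uniform $o(1)$.

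There is a polynomial $\Delta_2$ with $\Delta_1(1)o=f-(\sigma-1)\Delta_2(\sigma)o$. The last term telescopes. For fixed $\delta>0$, the means of $o$ over the first and last $\lfloor\delta N\rfloor$ indices of the range thus differ by $o(1)$. Consistency makes them differ by at least $1-2\delta-2\epsilon-o(1)$. This is a contradiction for small $\delta$. ∎

*Proof of Theorem 1.* Put $r=\mu-1$. We may assume $1<\gamma<1+1/r$. Suppose that $1-\rho_N\ge N^{-\gamma}$ for all large $N$. Then
$$Q_N(s)\ne0\qquad\text{whenever }\operatorname{Re}s>-N^{-\gamma}.\tag{A.2}$$

**Step 1. Expansion near $s=0$.** The powers of $w$ in $w^{-m}\Delta(s,w)$ lie between $-\operatorname{rank}A_{-1}$ and $\operatorname{rank}A_1$. For small $s\ne0$, there are therefore at most $\mu$ nonzero roots $w_i(s)$. By Puiseux's theorem, each is meromorphic in $s^{1/k}$ for some $k\le\mu$.

Put $s=t^p$ with $p=\mu!$. Lemma 1 gives, for small $t\ne0$ and $N\ge N_0$,
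$$Q_N(s)=\sum_I\pi_I(t,N)\lambda_I(t)^N,\qquad\lambda_I=\pm c_0\prod_{i\in I}w_i.\tag{A.3}$$
We merge identical functions $\lambda_I$ and discard terms with $\pi_I\equiv0$. Each $\pi_I$ is a polynomial in $N$, and its coefficients are meromorphic in $t$ by Cramer's rule. Each $\lambda_I$ is bounded by the Mahler measure of $\Delta(s,\cdot)$, and so is holomorphic at $t=0$.

Let $R_*=\max_I|\lambda_I(0)|$. The maximum principle gives $R\le R_*$. Call $I$ *leading* if $|\lambda_I(0)|=R_*$.

Write $c_0$ and each $w_i$ as a monomial in $t$ times $e^{h_0(t)}$ or $e^{h_i(t)}$, where all these exponents vanish at $t=0$. For leading $I$,
$$\log\big(\lambda_I(t)/\lambda_I(0)\big)=h_0(t)+\sum_{i\in I}h_i(t).\tag{A.4}$$
Every power of $s$ in (A.4) has denominator at most $\mu$. Let $q$ be the smallest of $1$ and all these powers. Either $q=1$, or $q\le(\mu-1)/\mu$ and hence $\gamma q<1$.

**Step 2. We have $R=R_*$ and $q=1$.** Set $\varrho=N^{-\gamma}/2$. By (A.3) and the maximum principle,
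$$|Q_{N'}(s)|\le H:=N^CR_*^Ne^{CN\varrho^q}\qquad(|s|\le\varrho,\ N\le N'\le N+C).$$

Fix a leading $I$ and $\delta\le1/2$, and take any $t$ with $|t^p|=\delta\varrho$. Isolating $\lambda_I^N$ by a shift polynomial shows that, for large $N$, some such $N'$ satisfies
$$|Q_{N'}(t^p)|\ge N^{-C}|\lambda_I(t)|^N.$$

By (A.2), $\log(H/|Q_{N'}|)$ is harmonic and nonnegative in $|s|<\varrho$. Its value at $t^p$ is at most $CN\varrho^q+C\log N$. By Harnack's inequality, its value at $0$ is at most $1+C\delta$ times its value at $t^p$. Therefore
$$\log|Q_{N'}(0)|\ge N\log|\lambda_I(t)|-C\delta N\varrho^q-C\log N,$$
where the constant multiplying $\delta$ is independent of $\delta$.

The left side is at most $N\log R+C\log N$. Dividing by $N$ gives $R=R_*$, and then
$$\log|\lambda_I(t)/\lambda_I(0)|\le C\delta\varrho^q+CN^{-1}\log N.$$
If $q<1$, choose $I$ and $\arg t$ so that the left side is at least $c(\delta\varrho)^q$. Since $N\varrho^q/\log N\to\infty$, we obtain $c\delta^q\le C\delta$. This fails for small $\delta$, so $q=1$.

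Thus (A.4) equals $-\tau_Is+o(|s|)$ for some $\tau_I\in\mathbb C$. All sets $I$ have the same cardinality. Hence the differences $\tau_I-\tau_{I'}$ lie in the additive group generated by the coefficients of $s$ in $h_i-h_1$, $i\ge2$. This group has at most $r$ generators.

**Step 3. One term dominates when $\operatorname{Re}s>0$.** A closed path of length $n$ cannot visit both ends of the chain when $N\ge n+2$. For such $N$,
$$\operatorname{tr}S_N^n=N\alpha_n+\beta_n,$$
with $\alpha_n,\beta_n$ independent of $N$. Since $|\operatorname{tr}S_N^n|\le mN$ for all large $N$, we have $|\alpha_n|\le m$ and $|\beta_n|\le Cn$.

The series $\log Q_N(s)=-\sum_{n\ge1}n^{-1}e^{-ns}\operatorname{tr}S_N^n$ now gives, for each fixed $s$ with $\operatorname{Re}s>0$,
$$Q_N(s)=e^{N\alpha(s)+\beta(s)}\big(1+O(e^{-N\operatorname{Re}s})\big).$$
Compare this with (A.3). In each sector where $\operatorname{Re}t^p>0$, one leading index $I_0$ has $\lambda_{I_0}=e^\alpha$ and $\pi_{I_0}=e^\beta$. All other indices satisfy
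$$|\lambda_I(t)/\lambda_{I_0}(t)|\le e^{-\operatorname{Re}s}.\tag{A.5}$$

Letting $s\to0$ along rays shows that $\tau_I-\tau_{I_0}$ is real and at least $1$ for every other leading $I$. This identifies $I_0$ independently of the sector. Consequently $\lambda_0:=\lambda_{I_0}$ is holomorphic in $s$. Likewise $\pi_0:=\pi_{I_0}$ is meromorphic in $s$ and independent of $N$.

For another leading index, write
$$\lambda_I/\lambda_0=\zeta\,e^{-\tau s-\chi(t)},\qquad|\zeta|=1,\quad\tau\ge1,\quad\chi=o(|s|).$$
We claim that $\chi=O(|s|^2)$. Otherwise its first term is $\chi_lt^l$ with $p<l<2p$. By (A.5) and continuity, $\operatorname{Re}(\chi_lt^l)\ge0$ on all $2p$ rays where $t^p$ is imaginary. Passing from one ray to the next multiplies $\chi_lt^l$ by the nonreal root of unity $e^{i\pi l/p}$. The $2p$ values sum to zero, so all are imaginary. This forces $\chi_l=0$, which proves the claim.

Set $\Phi_N=Q_N/(\pi_0\lambda_0^N)$, and group the leading terms by $(\zeta,\tau)$. For small $s\ne0$,
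$$\Phi_N(s)=1+\sum_{\zeta,\tau}\zeta^NG_{\zeta\tau}(s,Ns^2)e^{-\tau Ns}+O(|s|^{-C}e^{-cN}),\tag{A.6}$$
with convergent series
$$G_{\zeta\tau}(s,\xi)=\sum_{l\ge-C,\ k\ge0}g^{\zeta\tau}_{lk}s^l\xi^k.$$
To obtain these series, substitute $N=\xi/s^2$ in $(\pi_I/\pi_0)e^{-N\chi}$. Only integer powers of $s$ occur, because $t\mapsto e^{2\pi i/p}t$ permutes the terms of (A.3) and preserves $(\zeta,\tau)$.

**Step 4. No negative powers occur.** Suppose that $g_{lk}^{\zeta\tau}\ne0$ for some $l<0$. Choose an irrational $\theta\in(1/2,1)$ so close to $1/2$ that
$$e(l,k):=-\theta l-(2\theta-1)k>0.$$
For each $\tau$ that contributes to (A.6), let $e_\tau$ be the largest value of $e(l,k)$ among its nonzero coefficients. It is attained at a single pair $(l,k)$, because $\theta$ is irrational. Put $e_*=\max_\tau e_\tau/\tau>0$ and
$$s=iN^{-\theta}+(e_*\log N+w)/N.$$

Locally uniformly in $w$, the contribution of $\tau$ to (A.6) is
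$$N^{e_\tau-e_*\tau}\Big(i^{l+2k}\sum_\zeta g_{lk}^{\zeta\tau}\zeta^N+o(1)\Big)e^{-i\tau N^{1-\theta}}e^{-\tau w}.$$
The sum over $\zeta$ is bounded and does not tend to zero. Along a subsequence, $\Phi_N$ therefore converges to $1+\sum_\tau c_\tau e^{-\tau w}$, with some $c_\tau\ne0$.

This function has a zero, since a zero-free entire function of exponential type is a single exponential. Hurwitz's theorem then gives zeros of $Q_N$ with $\operatorname{Re}s>0$, contrary to (A.2).

It follows that
$$\Phi_N(w/N)=F_N(w)+O(|w|^2/N),\qquad F_N(w):=1+\sum_{\zeta,\tau}\zeta^Ng_{00}^{\zeta\tau}e^{-\tau w},\tag{A.7}$$
uniformly in any region $c\le|w|\le\sqrt N$, $\operatorname{Re}w\ge-C$.

**Step 5. Consistency forces $F_N(0)=0$.** If $\pi_0$ had no pole at $0$, then (A.7) and the maximum principle on $|s|\le1/N$ would give $Q_N(0)=O(R^N)$. Lemma 2 excludes this. Thus $\Phi_N$ is holomorphic near $0$ and $\Phi_N(0)=0$. By the maximum principle, $\Phi_N(\cdot/N)-F_N\to0$ locally uniformly in $\mathbb C$.

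For each integer $j$, there is a sequence $N\to\infty$ along which $\zeta^N\to\zeta^j$ for all the finitely many $\zeta$. Hence every $F_j$ vanishes at $0$. By Hurwitz's theorem and (A.2), no $F_j$ has a zero with positive real part.

Choose $j$ so that the order $k_0\ge1$ of the zero of $F_j$ at $0$ is smallest. From now on, $N$ runs along the corresponding sequence.

**Step 6. The zero recurs.** By Step 2, the real numbers $\tau$ generate a group with a $\mathbb Z$-basis $\omega=(\omega_1,\dots,\omega_{r'})$, where $1\le r'\le r$ and $\omega_1>0$. Write $\tau=n_\tau\cdot\omega$ with $n_\tau\in\mathbb Z^{r'}$, and define
$$F_N(w,\varphi)=1+\sum_{\zeta,\tau}\zeta^Ng_{00}^{\zeta\tau}e^{-in_\tau\cdot\varphi}e^{-\tau w}.$$
Then $F_N(w,y\omega)=F_N(w+iy)$ for real $y$. By Kronecker's theorem, the points $y\omega$ are dense modulo $2\pi$. So $F_N(\cdot,\varphi)$ has no zero with positive real part, for any real $\varphi$.

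Fix $\varrho_0<\pi/(2\omega_1)$ so that $0$ is the only zero of $F_j$ in $|w|\le\varrho_0$. For large $N$ and small $|\varphi|$, we have $|F_N(w,\varphi)|\ge c$ on $|w|=\varrho_0$, and there are $k_0$ zeros inside. Their sum
$$Z_N(\varphi)=\frac1{2\pi i}\oint_{|w|=\varrho_0}w\,\frac{\partial_wF_N(w,\varphi)}{F_N(w,\varphi)}\,dw$$
has uniformly bounded second derivatives. Minimality of $k_0$ gives $Z_N(0)=0$. Since $\operatorname{Re}Z_N\le0$, the gradient of $\operatorname{Re}Z_N$ vanishes at $0$. Therefore
$$\operatorname{Re}Z_N(\varphi)\ge-C|\varphi|^2.$$

Put $\delta=N^{-1/(2r)}$. Dirichlet's simultaneous approximation theorem gives an integer $1\le k\le C\delta^{-(r-1)}$ such that every $k\omega_i/\omega_1$ is within $\delta$ of an integer. For $y=2\pi k/\omega_1$, we have $y\omega\equiv\varphi\pmod{2\pi}$ with
$$|\varphi|^2\le CN^{-1/r},\qquad y^2/N\le CN^{-1/r}.$$
By (A.7),
$$\Phi_N\big((w+iy)/N\big)=F_N(w,\varphi)+O(N^{-1/r}),\qquad|w|\le2\varrho_0.$$

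By Rouché's theorem and the same contour integral, the left side has $k_0$ zeros in $|w|<\varrho_0$, with sum $Z_N(\varphi)+O(N^{-1/r})$. One of them has $\operatorname{Re}w\ge-CN^{-1/r}$. So $Q_N$ has a zero with $\operatorname{Re}s\ge-CN^{-1-1/r}$. This contradicts (A.2) for large $N$. ∎

## Appendix B. Convergence on Chains

We use Perron's theorem [19, Chapter II]. If $1,\alpha_1,\dots,\alpha_{r-1}$ is a basis of a real number field of degree $r\ge2$, then there is $c>0$ such that, for all nonzero integers $k$,
$$|k|\,\max_i\operatorname{dist}(k\alpha_i,\mathbb Z)^{r-1}\ge c.\tag{B.1}$$
It applies to $\alpha_i=2^{i/r}$.

*Proof of Theorem 2.* **Step 1. The characteristic equation.** At a fixed point of (3)–(4), we have $v_0=g_L$, all $y_j^i=q$, and $v_j-v_{j-1}=R_jq$. The fixed point is therefore unique and gives the exact solution, with flux $au'=q$. In particular, $1$ is not an eigenvalue.

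Let $\lambda=1+s\ne1$ be an eigenvalue with $|\lambda|>1-1/\max d_{ij}$. Define
$$P_{ij}=\prod_{l=1}^j\frac1{(1+d_{0l}s)(1+d_{il}s)},\qquad P_{i0}=1.$$
The eigenvector satisfies $(1+d_{ij}s)y_j^i=y_{j-1}^i$ and
$$(1+d_{0j}s)v_{j-1}=v_j-\frac{R_j}T\sum_i(\theta_i+\tau_0\tau_iR_js)y_j^i,\qquad v_N=0.$$
Since $P_{i,j-1}-P_{ij}=sR_j(\theta_i+\tau_0\tau_iR_js)P_{ij}$, the resulting sum telescopes to
$$v_0=-\frac{y_0}{Ts}\sum_{i=1}^r(1-P_{iN}).$$

Equation (4) gives $y_0=T(1+2s)v_0/(rs)$. Also $y_0\ne0$, since otherwise the eigenvector vanishes. Hence
$$\frac1r\sum_{i=1}^rz_i=1,\qquad z_i:=\frac{1+2s}{(1+s)^2}P_{iN}.\tag{B.2}$$

**Step 2. Slow modes have aligned phases.** For real $d$,
$$|1+ds|^2=1+d(|\lambda|^2-1)+d(d-1)|s|^2.\tag{B.3}$$
If $|\lambda|\ge1$, then (B.3) and $d_{ij}\ge3$ give $|z_i|<1$ for all $i$, contrary to (B.2). So $\eta:=1-|\lambda|>0$.

Suppose that $\eta\le c_*N^{-1-1/r}$, where $c_*$ is small. The constants below are independent of $c_*$. By (B.3) and $|s|\le2$,
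$$|z_i|\le\exp(CN\eta-cN|s|^2).$$
Some $|z_i|$ is at least one, so $|s|^2\le C\eta$. The identity $2\operatorname{Re}s=|\lambda|^2-1-|s|^2$ then gives $|\operatorname{Re}s|\le C\eta$.

All $|z_i|$ are at most $1+CN\eta$. By (B.2), all $\operatorname{Re}z_i$ are at least $1-CN\eta$. Thus $|z_i-1|^2\le CN\eta$.

Let $\mathcal R=\sum_jR_j$, which is comparable to $N$. Taylor expansion gives
$$z_i=\exp\big(-\theta_i\mathcal Rs+O(N|s|^2)\big).\tag{B.4}$$
There are therefore integers $k_i$ with
$$\theta_i\mathcal R\operatorname{Im}s=2\pi k_i+O(\sqrt{N\eta}),\qquad|k_1|\le CN\sqrt\eta.$$

**Step 3. The phases cannot align.** If $k_1=0$, then $N|s|\le C\sqrt{c_*}$. By (B.4),
$$\frac1r\sum_iz_i-1=-\frac Tr\mathcal Rs+O(N^2|s|^2),$$
which is nonzero for small $c_*$. This contradicts (B.2).

If $k_1\ne0$, then $\operatorname{dist}(k_12^{(i-1)/r},\mathbb Z)\le C\sqrt{N\eta}$ for every $i$. Use (B.1) when $r\ge2$, and $|k_1|\ge1$ when $r=1$. In both cases,
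$$c\le CN\sqrt\eta\,(N\eta)^{(r-1)/2}=C(N^{r+1}\eta^r)^{1/2}\le Cc_*^{r/2}.$$
This also fails for small $c_*$. ∎

## Appendix C. Convergence on Star-Shaped Domains

Let $\Lambda$ be $\kappa$-star-shaped of size $N$. In the two lemmas below, constants depend only on $\kappa$. For $\psi:\Lambda\to\mathbb C$, write
$$\ell=\langle L\psi,\psi\rangle,\qquad b=\langle\beta\psi,\psi\rangle.$$

Every nonempty row or column of $\Lambda$ is an integer interval $[p,q]$ with $\kappa N\le-p\le N$ and $\kappa N\le q\le N$. The domain $\Omega$ is a union of rectangles that all contain $(-\kappa N,\kappa N)^2$. It is thus star-shaped with respect to a ball of radius $\kappa N$, and $\sum_x\beta(x)\ge cN$.

The standard Poincaré and trace inequalities on such domains give
$$\|\psi\|^2+Nb\le CN^2\ell\qquad\text{if }\langle\beta\psi,1\rangle=0.\tag{C.1}$$
To pass to the grid, apply them to the bilinear function whose value at each vertex is the mean of $\psi$ over the adjacent faces of $\Lambda$.

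A *link* is a pair of neighbouring faces of $\Lambda$. Call it *exposed* if its translate by some $\pm e_i$ is not a link. Let $\mathcal B$ be the sum of $|\psi(x)-\psi(y)|^2$ over exposed links $\{x,y\}$. We use the one-sided Rellich multiplier
$$M=M_1+M_2,\qquad M_i\psi(x)=|x_i|\big(\psi(x)-\psi(x-\operatorname{sgn}(x_i)e_i)\big).$$

**Lemma 3.** *We have $\|M\psi\|^2\le CN^2\ell$ and $\langle\beta M\psi,M\psi\rangle\le CN^2\mathcal B$. Moreover,*
$$2\operatorname{Re}\langle\psi,M\psi\rangle\le-2\|\psi\|^2+(N+1)b+N\ell,\qquad2\operatorname{Re}\langle L\psi,M\psi\rangle\ge-\ell+\kappa N\mathcal B.$$

*Proof.* The first bound is immediate. The second holds because every link containing a face with $\beta>0$ is exposed.

For $f$ on an integer interval $[p,q]$ with $p<0<q$, summation by parts gives
$$\begin{aligned}2\operatorname{Re}\langle f,M_1f\rangle={}&(q+1)|f(q)|^2+(|p|+1)|f(p)|^2-\|f\|^2-|f(0)|^2\\&+\sum_x|x|\,|f(x)-f(x-\operatorname{sgn}x)|^2.\end{aligned}\tag{C.2}$$
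Summing over rows and columns proves the third bound.

For the fourth, split $\ell=\ell_1+\ell_2$ into the contributions of horizontal and vertical links. On the right half of a row, put $\delta_x=\psi(x)-\psi(x-1)$. The corresponding difference of $M_1\psi$ is $\delta_x+(x-1)(\delta_x-\delta_{x-1})$, and
$$2\operatorname{Re}\sum_{x=1}^q\bar\delta_x\big(\delta_x+(x-1)(\delta_x-\delta_{x-1})\big)\ge\sum_{x=1}^q|\delta_x|^2+q|\delta_q|^2.$$
The left half is symmetric.

The vertical links between two adjacent rows form an interval whose ends have modulus at least $\kappa N$. On that interval, vertical differencing commutes with $M_1$. Applying (C.2) to the vertical differences $f$ gives the lower bound
$$-2\|f\|^2+\kappa N(|f(p)|^2+|f(q)|^2).$$

Thus $2\operatorname{Re}\langle L\psi,M_1\psi\rangle$ is at least $\ell_1-2\ell_2$, plus $\kappa N$ times the sum over links exposed in the directions $\pm e_1$. Adding the analogous bound for $M_2$ proves the claim. ∎

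**Lemma 4.** *Let $S(\psi,v)=\big(\psi+v,\ v-2\nu(L+\beta)v-\nu L\psi\big)$. There is a projection $\Pi_0$ onto the span of $(1,0)$ such that*
$$\|S^n-\Pi_0\|\le CN^Ce^{-cn/N}.$$

*Proof.* **Step 1. The spectrum.** Put $P(s)=s^2+2\nu s(L+\beta)+\nu L$. The equation $(1+s-S)(\psi,v)=(f_1,f_2)$ is equivalent to
$$v=s\psi-f_1,\qquad P(s)\psi=f_2+\big(s+2\nu(L+\beta)\big)f_1.\tag{C.3}$$
For $\|\psi\|=1$,
$$\langle P(s)\psi,\psi\rangle=s^2+2\nu(\ell+b)s+\nu\ell,\qquad0<\ell+b\le8.$$
The real roots of this quadratic lie in $[-1,0]$. A nonreal root $s'$ satisfies
$$|s'|^2=\nu\ell,\qquad|1+s'|^2=1-\nu(\ell+2b).\tag{C.4}$$

All eigenvalues of $S$ other than $1$ therefore lie in the open unit disc. The eigenspace of $1$ is spanned by $(1,0)$. A Jordan chain would require $L\psi+2\beta=0$, which is impossible on summing over $\Lambda$. Let $\Pi_0$ be the spectral projection for this simple eigenvalue.

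This proves the lemma for bounded $N$, since only finitely many sets $\Lambda$ then occur. For large $N$, we show that some $c_*>0$ gives
$$\|P(s)\psi\|\ge\tfrac12|s|N^{-10}\|\psi\|\qquad\text{if }1-c_*/N\le|1+s|\le1.\tag{C.5}$$
By (C.3), this excludes eigenvalues other than $1$ from the annulus. It also bounds the resolvent by $CN^C$ on the inner circle. Cauchy's formula on that circle then proves the lemma.

To prove (C.5), let $\|\psi\|=1$, $s\ne0$ and $f=P(s)\psi$.

**Step 2. The case $|s|\le c_1/N$.** Write $\psi=\psi_0+m$, with $m$ constant and $\langle\beta\psi_0,1\rangle=0$. Then
$$\langle f,1\rangle=s^2\big(\langle\psi_0,1\rangle+m|\Lambda|\big)+2\nu sm\sum_x\beta(x).$$
For small $c_1$, this gives $|m|\le C(\|f\|/|s|+|s|\|\psi_0\|)$. Next,
$$\langle f,\psi_0\rangle=\nu(1+2s)\ell+2\nu s\langle\beta\psi_0,\psi_0\rangle+s^2\big(\|\psi_0\|^2+m\langle1,\psi_0\rangle\big).$$
Using (C.1) for $\psi_0$ and the bound on $m$, we obtain
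$$\ell\le CN\|f\|\sqrt\ell+Cc_1\ell.$$
Fix $c_1$ small. Then $\|\psi_0\|\le CN^2\|f\|$, and so
$$1\le\|\psi_0\|+CN|m|\le CN\|f\|/|s|.$$
This implies (C.5) for large $N$.

**Step 3. The case $|s|>c_1/N$.** Take $c_*\le c_1/4$, and suppose that $\|f\|\le N^{-10}$. Then $s$ lies within $N^{-5}$ of a root $s'$ of the quadratic in Step 1. For large $N$,
$$|s'|>c_1/(2N),\qquad|1+s'|\ge1-2c_*/N.$$
No point of $[-1,0]$ satisfies both conditions, so $s'$ is nonreal. By (C.4),
$$\ell+b\le Cc_*/N,\qquad\ell\ge cN^{-2},\qquad|s|\le\sqrt\ell,\tag{C.6}$$
with $c$ and $C$ independent of $c_*$.

Divide $P(s)\psi=f$ by $\nu(1+2s)$, and subtract the component along $\psi$. This gives
$$L\psi-\ell\psi=\frac{2s}{1+2s}(b\psi-\beta\psi)+f',\qquad\|f'\|\le CN^{-10}.$$
Take twice the real part of the inner product with $M\psi$. Lemma 3 and (C.6) yield
$$(1-Cc_*)\ell+\kappa N\mathcal B\le CNb\ell+CN\sqrt{\ell b\mathcal B}+CN^{-9}.$$

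The square root term is at most $\kappa N\mathcal B+CNb\ell$, and $Nb\le Cc_*$. Hence $(1-Cc_*)\ell\le CN^{-9}$. For small $c_*$ and large $N$, this contradicts $\ell\ge cN^{-2}$. Thus $\|f\|>N^{-10}$, and (C.5) follows because $|s|\le2$. ∎

*Proof of Theorem 3.* **Step 1. The limit.** Define edge functions $F^k_\infty,E^k_\infty$ recursively. All equal $dg$ on boundary edges. On interior edges, set
$$F_\infty^1=0,\qquad E_\infty^k=F_\infty^k-\operatorname{curl}_0^*\psi_\infty^k,\qquad F_\infty^{k+1}=E_\infty^k-a_+^{-1}WE_\infty^k,$$
where $L\psi_\infty^k=\operatorname{curl}F_\infty^k$ and $\langle\beta\psi_\infty^k,1\rangle=0$. This equation is solvable, because the sum of its right side is the circulation of $dg$ around $\partial\Omega$, which is zero. By (C.1), all these functions are bounded by $CN^C\|U^{(0)}\|_\infty$.

We have $\operatorname{curl}E_\infty^k=0$. Since $\Omega$ is simply connected with connected boundary, $E_\infty^k=du^k$ for a vertex function $u^k$ equal to $g$ on the boundary. Put $\hat u=u^K$.

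**Step 2. Accuracy.** Let $\Pi$ be the orthogonal projection onto $\{d\varphi:\varphi|_{\partial\Omega}=0\}$. It annihilates the range of $\operatorname{curl}_0^*$ and all functions supported on boundary edges. The finite element equations say that $\Pi W\,du_h=0$.

The errors $\mathbf e_k=E_\infty^k-du_h$ lie in the range of $\Pi$. Therefore
$$\mathbf e_1=-\Pi\,du_h,\qquad\mathbf e_{k+1}=\Pi(I-a_+^{-1}W)\mathbf e_k.$$
Each interior edge is a leg of two triangles of area $1/2$. Hence $a_-\le\Pi W\Pi\le a_+$ on the range of $\Pi$, and $\|\mathbf e_1\|\le\|\nabla u_h\|_{L^2}$. It follows that
$$\|\nabla(\hat u-u_h)\|_{L^2}=\|\mathbf e_K\|\le(1-a_-/a_+)^{K-1}\|\nabla u_h\|_{L^2}\le\epsilon\|\nabla u_h\|_{L^2}.$$

**Step 3. The rate.** By (5), the vector $X^k(n)=(\psi^k(n)-\psi_\infty^k,\,v^k(n))$ satisfies
$$X^k(n+2)=SX^k(n)+\big(0,\ \nu\operatorname{curl}(F^k(n)-F_\infty^k)\big).$$
The range of $\Pi_0$ does not contribute to $E^k$, because $\operatorname{curl}_0^*1=0$. Apply Lemma 4 and variation of constants to even and odd $n$ separately. Induction on $k$ gives
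$$\|E^k(n)-E_\infty^k\|\le CN^C(n+1)^ke^{-cn/N}\|U^{(0)}\|_\infty,$$
with $c$ depending only on $\kappa$. Halving $c$ and enlarging $C$ absorbs the factor $(n+1)^K$.

For $n>2N+2$, the error $\hat u^{(n)}(x)-\hat u(x)$ is a sum of at most $2N+2$ values of $E^K(n')-E_\infty^K$, each with $n'\ge n-2N-2$. For smaller $n$, it also contains one initial value of $\hat u^{(0)}-\hat u$, which is bounded by $CN^C\|U^{(0)}\|_\infty$. In both cases,
$$\|\hat u^{(n)}-\hat u\|_\infty\le CN^Ce^{-cn/N}\|U^{(0)}\|_\infty.\qquad∎$$
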